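# Computing Polynomial Loop Invariants of Bounded Degree by Division Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial invariant of a loop is a polynomial that vanishes at every state the loop visits. Consider an unguarded loop whose update is a polynomial map with rational coefficients. Bayarmagnai, Mohammadi and Prébet proved that its invariants of degree at most $d$ form the kernel of a computable matrix that depends polynomially on the initial value.

We give a short proof of this theorem from first principles. Starting from the generic polynomial of degree $d$, we repeatedly compose with the update and take the remainder on division by the polynomials already obtained. Dickson's lemma forces a zero remainder, and the earlier remainders are the rows of the matrix. The proof does not use Hilbert's basis theorem, the Nullstellensatz, Gröbner bases, or a decision procedure for ideal membership.

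## 1 Introduction

Proofs of program correctness commonly rest on relations among the variables that remain true throughout a loop. This paper concerns polynomial relations for the loop $\mathcal L(\mathbf a,F)$ given by

$$
\boxed{\ \mathbf x\leftarrow \mathbf a;\qquad \textbf{while } \text{true } \textbf{do}\quad \mathbf x\leftarrow F(\mathbf x)\ }
$$

Here $\mathbf x=(x_1,\dots,x_n)$, the initial value $\mathbf a$ lies in $\mathbb C^n$, and $F=(f_1,\dots,f_n)\in\mathbb Q[\mathbf x]^n$ has arbitrary degree. We write $F^t$ for the $t$th iterate of $F$, with $F^0$ the identity, and $\mathbf V(\cdot)$ for a common complex zero set. The following terminology comes from [1].

**Definition 1.1.** A *polynomial invariant* of $\mathcal L=\mathcal L(\mathbf a,F)$ is a polynomial in $\mathbb C[\mathbf x]$ that vanishes at $F^t(\mathbf a)$ for all $t\ge0$. The invariants of degree at most $d$ form a vector space $I_{d,\mathcal L}$, the *$d$th truncated invariant ideal*. For $X\subseteq\mathbb C^n$, the *invariant set* $S_{(F,X)}$ consists of the points $\mathbf a$ with $F^t(\mathbf a)\in X$ for all $t\geq 0$.

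The main theorem of Bayarmagnai, Mohammadi and Prébet [1, Theorem 3.5] computes, from $F$ and $d$, one polynomial matrix $A$ such that $\ker A(\mathbf a)$ describes $I_{d,\mathcal L}$ for every $\mathbf a\in\mathbb Q^n$.

Each state imposes a linear condition on the coefficients of an invariant. The difficulty is to know when enough conditions have been collected. No fixed number of states depending only on $n$ and $d$ will do. For $F=(x_1+1,\ x_1(x_1-1)\cdots(x_1-s))$ and $\mathbf a=(0,0)$, the polynomial $x_2$ vanishes at the first $s+2$ states but not at the next.

**Contributions.**

1. We prove [1, Theorem 3.5] in full, for all complex initial values (Theorem 3.1). The proof consists of Lemmas 2.1 and 2.2, Theorem 2.3 and a specialization. It quotes no outside result.
2. The same argument gives a basis of $I_{d,\mathcal L}$ for a fixed rational initial value (Corollary 3.2). It also gives equations for the invariant set of a variety defined over $\mathbb Q$ (Corollary 4.1), and it handles guards $h\ne0$ with $h\in\mathbb Q[\mathbf x]$ (Proposition 4.2).

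These computability statements are known [1, 2]. The contribution is the simpler proof and the algorithm underlying it.

**Related works.** The earlier arguments known to us have two parts. Noetherianity shows that a chain stabilizes, and a separate procedure detects when it has done so.

In [1] and its extended version [2], the chain consists of varieties. The Nullstellensatz turns the stopping condition into radical membership, which is decided with Gröbner bases or with effective Nullstellensatz bounds. Bell and Sun [3] have recently used a similar chain for rational maps.

The shortest earlier route we know uses a chain of ideals, as in Müller-Olm and Seidl [11]; see also [4, 10]. It needs Hilbert's basis theorem and an ideal membership algorithm. The use of a generic polynomial with unknown coefficients is also found in [11]. Membership tests can be replaced by an exhaustive search for a certificate, in the manner of Seidl, Maneth and Kemper [12]. The basis theorem is then needed to show that the search succeeds.

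Our construction is closest to that of Ghorbal and Sogokon [8, Lemmas 16 and 17]. For differential equations, they form the same sequence of remainders, with the Lie derivative in place of composition. They show that the remainders have the same common zeros as the successive derivatives. However, they cut the sequence off at an index whose existence comes from the basis theorem and which they compute with Gröbner bases. Cachera, Jensen, Jobin and Kirchner [5] use remainders instead of Gröbner bases to find loop invariants, but their method is not guaranteed to find all of them.

The observation made here is that the sequence of remainders *reaches zero by itself*, so that one argument gives both finiteness and the stopping rule. The tools are classical: division and Dickson's lemma [7]. They are the opening steps of Gordan's proof of the basis theorem [9], and they give the termination of Buchberger's algorithm in the same way [6, Chapter 2].

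Written out along these textbook lines, the route through ideals needs our two lemmas, then the basis theorem, then a membership algorithm or a search, and finally the chain argument. The proof below passes directly from the two lemmas to the theorem.

## 2 Computing invariant sets

Let $\mathbf y=(y_1,\dots,y_m)$ be new variables. A *form* is an expression

$$p=p_1y_1+\dots+p_my_m,\qquad p_i\in\mathbb Q[\mathbf x].$$

Forms are closed under addition, under multiplication by elements of $\mathbb Q[\mathbf x]$, and under the substitution $p\circ F:=p(F(\mathbf x),\mathbf y)$.

In this section, a *monomial* is a form $\mathbf x^\alpha y_i$ with $\alpha\in\mathbb N^n$. It *divides* the monomials $\mathbf x^{\alpha+\gamma}y_i$ with $\gamma\in\mathbb N^n$. Order the monomials by degree, and break ties lexicographically with $x_1>\dots>x_n>y_1>\dots>y_m$. Multiplication by $\mathbf x^\gamma$ preserves this order, and each monomial has only finitely many below it. Write $\operatorname{lm}(p)$ for the largest monomial occurring in a nonzero form $p$.

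We first prove the two classical lemmas.

**Lemma 2.1 (Dickson).** *In every infinite sequence of monomials, some term divides a later term.*

*Proof.* Pass to an infinite subsequence whose terms all involve the same $y_i$. Every infinite sequence in $\mathbb N$ has an infinite nondecreasing subsequence: take a smallest term, then a smallest term after it, and so on. Apply this to the exponents of $x_1,\dots,x_n$ in turn. In the resulting subsequence, the first term divides the second. ∎

**Lemma 2.2 (Division).** *Given a form $p$ and nonzero forms $r_0,\dots,r_k$, one can compute a form*

$$\operatorname{Rem}(p;r_0,\dots,r_k)=p-\sum_{j=0}^k q_jr_j,\qquad q_j\in\mathbb Q[\mathbf x],$$

*which is zero or has a leading monomial divisible by no $\operatorname{lm}(r_j)$.*

*Proof.* Repeat the following step while $p\neq0$ and $\operatorname{lm}(p)=\mathbf x^\gamma\operatorname{lm}(r_j)$ for some $j$ and $\gamma$. Take the least such $j$, and subtract from $p$ the rational multiple of $\mathbf x^\gamma r_j$ that cancels its leading term. Each step makes $p$ zero or lowers $\operatorname{lm}(p)$, so the process stops. ∎

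The algorithm alternates composition and division.

> **Algorithm 1** (Remainders)
>
> **Input:** A form $g$ and a map $F\in\mathbb Q[\mathbf x]^n$.
>
> **Output:** A finite list of forms satisfying (1) below.
>
> 1. $r_0\leftarrow g$; $\ k\leftarrow0$
> 2. **while** $r_k\ne0$ **do**
> 3. $\qquad r_{k+1}\leftarrow\operatorname{Rem}(r_k\circ F;\ r_0,\dots,r_k)$; $\ k\leftarrow k+1$
> 4. **return** $(r_0,\dots,r_{k-1})$

The next theorem says that the output defines the invariant set of $\mathbf V(g)$ under the map $(\mathbf x,\mathbf y)\mapsto(F(\mathbf x),\mathbf y)$.

**Theorem 2.3.** *For every form $g$ and every $F\in\mathbb Q[\mathbf x]^n$, Algorithm 1 terminates. For all $\mathbf a\in\mathbb C^n$ and $\mathbf b\in\mathbb C^m$, its output $(r_0,\dots,r_{N-1})$ satisfies*

$$
r_k(\mathbf a,\mathbf b)=0\ \text{ for all } k<N
\quad\Longleftrightarrow\quad
g(F^t(\mathbf a),\mathbf b)=0\ \text{ for all } t\ge0. \tag{1}
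$$

*Proof.* By Lemma 2.2, no term of the sequence $\operatorname{lm}(r_0),\operatorname{lm}(r_1),\dots$ divides a later term. By Lemma 2.1 this sequence is finite, so the algorithm stops with $r_N=0$ for some $N$.

Step 3 gives polynomials $q_{kj}\in\mathbb Q[\mathbf x]$ such that

$$
r_k\circ F=r_{k+1}+\sum_{j=0}^k q_{kj}\,r_j\qquad(0\le k<N). \tag{2}
$$

Put $\mathbf a_t=F^t(\mathbf a)$, and consider the array of numbers $u_k(t)=r_k(\mathbf a_t,\mathbf b)$ for $0\le k\le N$ and $t\ge0$. Then $u_N(t)=0$ for all $t$. Evaluating (2) at $(\mathbf a_t,\mathbf b)$ gives

$$
u_k(t+1)=u_{k+1}(t)+\sum_{j=0}^k q_{kj}(\mathbf a_t)\,u_j(t)\qquad(0\le k<N). \tag{3}
$$

The left side of (1) says that $u_k(0)=0$ for all $k$. In that case, (3) and induction on $t$ show that the whole array vanishes.

The right side of (1) says that $u_0(t)=0$ for all $t$. In that case, (3) solved for $u_{k+1}(t)$ and strong induction on $k$ show that the whole array vanishes.

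Each side of (1) is therefore equivalent to the vanishing of the array. ∎

*Remark 1.* Division by an arbitrary list is an incomplete membership test: a $\mathbb Q[\mathbf x]$-linear combination of $r_0,\dots,r_k$ can leave a nonzero remainder. This does no harm here. A redundant remainder still satisfies (2), and Lemma 2.1 applies to it like any other. The algorithm may therefore perform more iterations than one with an exact test. We claim no improvement in running time.

## 3 Generating polynomial loop invariants

Fix $d\ge1$, let $m=\binom{n+d}{d}$, and list the monomials in $\mathbf x$ of degree at most $d$ as $\mathbf x^{\alpha_1},\dots,\mathbf x^{\alpha_m}$.

### 3.1 Arbitrary initial values

We can now prove the main theorem.

**Theorem 3.1** ([1, Theorem 3.5]). *There is an algorithm that, given $F\in\mathbb Q[\mathbf x]^n$ and $d\geq 1$, computes a matrix $A$ with $m$ columns and entries in $\mathbb Q[\mathbf x]$ with the following property. For every $\mathbf a\in\mathbb C^n$, and in particular for every $\mathbf a\in\mathbb Q^n$, the loop $\mathcal L=\mathcal L(\mathbf a,F)$ satisfies*

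$$
I_{d,\mathcal L}=\Big\{\sum_{i=1}^m b_i\mathbf x^{\alpha_i}\ \Big|\ \mathbf b\in\ker A(\mathbf a)\Big\}.
$$

*Proof.* Run Algorithm 1 on $g=\sum_i\mathbf x^{\alpha_i}y_i$ and $F$. Let $A_{ki}$ be the coefficient of $y_i$ in $r_k$. The left side of (1) then reads $A(\mathbf a)\mathbf b=0$. The right side says that $\sum_ib_i\mathbf x^{\alpha_i}$ is an invariant of $\mathcal L$. ∎

**Example 1.** Take $F=(10x_1-8x_2,\ 6x_1-4x_2)$, the map of [1, Example 2], with $d=1$. The algorithm computes

$$
\begin{aligned}
r_0&=y_1+x_1y_2+x_2y_3,\\
r_1&=r_0\circ F-10r_0=-9y_1-8x_2y_2+(6x_1-14x_2)y_3,\\
r_2&=r_1\circ F+48r_0+4r_1=3y_1,\\
r_3&=r_2\circ F-r_2=0.
\end{aligned}
$$

Hence

$$
A=\begin{pmatrix}1&x_1&x_2\\-9&-8x_2&6x_1-14x_2\\3&0&0\end{pmatrix},
\qquad \det A=6(x_1-x_2)(3x_1-4x_2).
$$

A nonzero invariant of degree at most one therefore exists exactly when $a_1=a_2$ or $3a_1=4a_2$.

**Example 2.** The output need not be a Gröbner basis. Take $F=(x_2^2,x_2)$ and $d=1$. With $r_0$ as above, we get $r_1=y_1+x_2^2y_2+x_2y_3$ and $r_2=0$. The combination

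$$x_2^2r_0-x_1r_1=(x_2^2-x_1)(y_1+x_2y_3)$$

has leading monomial $x_2^3y_3$. This is divisible by neither $\operatorname{lm}(r_0)=x_1y_2$ nor $\operatorname{lm}(r_1)=x_2^2y_2$.

### 3.2 A fixed initial value

Evaluating the matrix solves the problem treated in [1, Theorem 3.8].

**Corollary 3.2.** *Given $F\in\mathbb Q[\mathbf x]^n$, $\mathbf a\in\mathbb Q^n$ and $d\ge1$, one can compute a basis of $I_{d,\mathcal L(\mathbf a,F)}$ consisting of polynomials with rational coefficients.*

*Proof.* The matrix $A(\mathbf a)$ of Theorem 3.1 is rational. Gaussian elimination gives rational vectors that form a basis of its kernel over both $\mathbb Q$ and $\mathbb C$. ∎

## 4 Further results

Theorem 2.3 applies to any form. In this section, $g_1,\dots,g_m\in\mathbb Q[\mathbf x]$ are arbitrary and $g=\sum_ig_iy_i$.

### 4.1 Invariant sets of varieties

The problem treated in [1, Theorem 2.4] can also be solved by division.

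**Corollary 4.1.** *Let $F\in\mathbb Q[\mathbf x]^n$ and $X=\mathbf V(g_1,\dots,g_m)$. Let $A$ be the coefficient matrix of the output of Algorithm 1 on $(g,F)$. Then $S_{(F,X)}$ is the common zero set of the entries of $A$.*

*Proof.* A point $\mathbf a$ lies in $S_{(F,X)}$ if and only if the right side of (1) holds for every $\mathbf b$. The left side holds for every $\mathbf b$ if and only if $A(\mathbf a)=0$. ∎

### 4.2 Loops with disequality guards

Now replace the guard "true" by $h(\mathbf x)\neq0$. A conjunction of disequalities reduces to this case by taking a product. An invariant must vanish at every state reached, including the final state if the loop stops. The next statement is [2, Theorem 3.2] without its operation count.

**Proposition 4.2.** *Given $F\in\mathbb Q[\mathbf x]^n$ and $h,g_1,\dots,g_m\in\mathbb Q[\mathbf x]$, one can compute a matrix $A$ over $\mathbb Q[\mathbf x]$ with the following property. For all $\mathbf a\in\mathbb C^n$ and $\mathbf b\in\mathbb C^m$, the polynomial $\sum_ib_ig_i$ is an invariant of the guarded loop started at $\mathbf a$ if and only if $A(\mathbf a)\mathbf b=0$.*

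*Proof.* In step 3 of Algorithm 1, divide $h\cdot(r_k\circ F)$ instead of $r_k\circ F$. The termination argument is unchanged, and (2) holds with $h\cdot(r_k\circ F)$ on the left. Let $A$ be the coefficient matrix of the output.

Put $\mathbf a_t=F^t(\mathbf a)$ and $w_t=h(\mathbf a_0)\cdots h(\mathbf a_{t-1})$, with $w_0=1$. The numbers $u_k(t)=w_t\,r_k(\mathbf a_t,\mathbf b)$ again satisfy (3) and $u_N(t)=0$. The two inductions in Theorem 2.3 show that $A(\mathbf a)\mathbf b=0$ if and only if $w_t\,g(\mathbf a_t,\mathbf b)=0$ for all $t$. This proves the claim, because $w_t\neq0$ exactly when the loop performs at least $t$ iterations. ∎
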